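# A short proof of the robustness of a preconditioned MinRes solver for time-periodic parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kollmann and Kolmbauer proposed a block-diagonally preconditioned MinRes solver for the frequency domain equations of time-periodic parabolic optimal control problems. It covers different control and observation domains, observation of the gradient, and the Newton systems arising from bounds on the Fourier coefficients of the control. They showed that, for a fixed cost coefficient and a diffusion coefficient normalized to be at least one, its convergence rate is bounded independently of the discretization and of the coefficients of the state equation. We give a short proof of this theorem. It consists of squaring one block matrix and applying the triangle inequality, uses no saddle point theory, and treats all cases at once. The resulting bound is explicit and depends only on the cost coefficient and the Friedrichs constant.

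## 1. Introduction

We consider the problem of minimizing

$$
\frac12\int_0^T\!\!\int_{\Omega_1}|R(y-y_d)|^2\,dx\,dt+\frac{\lambda}{2}\int_0^T\!\!\int_{\Omega_2}u^2\,dx\,dt
$$

subject to

$$
\begin{cases}
\sigma\,\partial_t y-\nabla\cdot(\nu\nabla y)=u &\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y(\cdot,T)&\text{in }\Omega,
\end{cases}
$$

and possibly to pointwise bounds on the Fourier coefficients of $u$. The domain $\Omega\subset\mathbb R^d$, $d\le3$, is bounded and Lipschitz, with subdomains $\Omega_1,\Omega_2$. The control is extended by zero outside $\Omega_2$, the operator $R$ is the identity or $\nabla$, and $\lambda>0$. As in [4], we assume throughout that $\nu,\sigma\in L^\infty(\Omega)$ satisfy

$$
\nu\ge1,\qquad\sigma\ge0 .
$$

The normalization of $\nu$ is obtained by rescaling the state equation, which also rescales $\lambda$.

The multiharmonic finite element method (MH-FEM) leads to one symmetric indefinite system for each Fourier mode $k$. A robust preconditioner for the basic problem was constructed in [5]. Kollmann and Kolmbauer [4] introduced another one, which also handles

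1. different control and observation domains,
2. observation of the gradient,
3. control constraints, at each step of a semi-smooth Newton method.

Their main result [4, Proposition 1 and Theorem 2] bounds the condition number and the MinRes convergence rate independently of everything except $\lambda$ and $\Omega$. Their proof establishes inf-sup conditions for the off-diagonal block and then invokes a stability theorem of Zulehner [12]. For control constraints, it passes through Brezzi's conditions for an $8\times8$ block system.

Other tools are available for such systems. Hong, Kraus, Lymbery and Philo [3] shorten stability proofs by means of fitted norms, and their abstract theorem rests on a test function with tuned parameters. Eigenvalue bounds in the tradition of Rusten and Winther [8] and Silvester and Wathen [9] are derived from the eigenvalue equations, separately for the two signs. See also [6] for time-periodic control. Closest to our Theorem 1 is a result of I. and K. Veselić [11, Theorem 3.3] on matrices with semidefinite diagonal blocks and an invertible off-diagonal block. Its proof uses a polar decomposition, an explicit block inverse and an estimate for the inverse of a nonsymmetric Schur complement.

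Our argument needs none of these steps. After preconditioning, the four diagonal blocks lie, up to sign, between $0$ and $2\gamma I$ for some $\gamma$. We replace each of them by the midpoint $\gamma I$. This changes the matrix by at most $\gamma$ in norm. The new matrix has a block-diagonal square, which shows that its singular values are at least $\sqrt{\gamma^2+1/2}$. Since this number exceeds $\gamma$, the theorem follows.

The squaring identity is the classical one for Dirac operators [10, Chapter 5], and a version of it appears in [11, Section 2]. Normalizing two semidefinite matrices by their sum is a familiar device, see e.g. [1], and our constants have the same form as the bounds in [8, 9]. What we add is the comparison with the midpoint, which reduces the whole theorem to that identity.

Section 2 sets up the linear systems. Section 3 contains the estimate and its proof. In Section 4 we check its hypothesis for the three extensions and deduce the convergence theorem. Section 5 concludes. Statement numbers in [4] refer to the report version.

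## 2. The basic model problem

### 2.1. Optimality system

Let $\Omega_1=\Omega_2=\Omega$ and $R=\mathrm{Id}$, without control constraints. With the co-state $p=\lambda u$, the optimality system is

$$
-\sigma\,\partial_tp-\nabla\cdot(\nu\nabla p)+y=y_d,\qquad
\sigma\,\partial_ty-\nabla\cdot(\nu\nabla y)-\lambda^{-1}p=0,
$$

where $y$ and $p$ are $T$-periodic and vanish on $\partial\Omega$.

### 2.2. Multiharmonic FEM

Put $\omega=2\pi/T$ and expand $y$ and $p$ in the functions $\cos(k\omega t)$ and $\sin(k\omega t)$. The modes decouple, so we fix $k\ge0$. Choose a finite element space in $H_0^1(\Omega)$ with mesh size $h$, and a basis of it. We use the matrices of the following bilinear forms on $\Omega$:

$$
M:\ (y,v)_{L_2},\qquad L:\ (\nabla y,\nabla v)_{L_2},\qquad
K:\ (\nu\nabla y,\nabla v)_{L_2},\qquad S:\ k\omega(\sigma y,v)_{L_2}.
$$

The coefficient vector $w=(y^c,y^s,p^c,p^s)$ of mode $k$ solves a system $\mathcal Aw=f$ with

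$$
\mathcal A=\begin{pmatrix}
X_1&0&K&-S\\
0&X_2&S&K\\
K&S&-X_3&0\\
-S&K&0&-X_4
\end{pmatrix}. \tag{1}
$$

For the basic problem, $X_1=X_2=M$ and $X_3=X_4=\lambda^{-1}M$, and we call this matrix $\mathcal A_0$. The extensions change only the blocks $X_j$. For $k=0$ we have $S=0$, and (1) splits into a cosine and a sine system. The bounds below then hold for the cosine system alone, which is the one needed.

## 3. Preconditioning

The preconditioner of [4] is

$$
\mathcal C=\operatorname{diag}(D,D,D,D),\qquad D=K+S. \tag{2}
$$

We write $\|w\|_{\mathcal C}=(w^T\mathcal Cw)^{1/2}$, use the same symbol for the induced matrix norm, and set

$$
\kappa_{\mathcal C}(\mathcal C^{-1}\mathcal A)=\|\mathcal C^{-1}\mathcal A\|_{\mathcal C}\,\|\mathcal A^{-1}\mathcal C\|_{\mathcal C}.
$$

For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite.

### 3.1. An abstract estimate

**Theorem 1.** *Let $K,S,X_1,\dots,X_4$ be real symmetric positive semidefinite $n\times n$ matrices, let $D=K+S$ be positive definite, and let $\gamma\ge0$ satisfy*

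$$
0\le X_j\le2\gamma D,\qquad j=1,\dots,4. \tag{3}
$$

*Then the matrices (1) and (2) satisfy, for all $w\in\mathbb R^{4n}$,*

$$
\Big(\sqrt{\gamma^2+\tfrac12}-\gamma\Big)\|w\|_{\mathcal C}
\le\|\mathcal C^{-1}\mathcal Aw\|_{\mathcal C}
\le\Big(\sqrt{\gamma^2+1}+\gamma\Big)\|w\|_{\mathcal C}. \tag{4}
$$

*Proof.* Replacing each block $Y$ by $D^{-1/2}YD^{-1/2}$ and $w$ by $\mathcal C^{1/2}w$, we may assume that $D=I$. Then $S=I-K$ commutes with $K$, and hence

$$
\mathcal H:=\begin{pmatrix}
\gamma I&0&K&-S\\
0&\gamma I&S&K\\
K&S&-\gamma I&0\\
-S&K&0&-\gamma I
\end{pmatrix}
\quad\text{satisfies}\quad
\mathcal H^2=\operatorname{diag}(N,N,N,N),
$$

where

$$
N=\gamma^2I+K^2+S^2=\big(\gamma^2+\tfrac12\big)I+2\big(K-\tfrac12I\big)^2 .
$$

Since $0\le K\le I$, we have $(\gamma^2+\frac12)I\le N\le(\gamma^2+1)I$. As $\mathcal H$ is symmetric, this gives

$$
\sqrt{\gamma^2+\tfrac12}\;\|w\|\le\|\mathcal Hw\|\le\sqrt{\gamma^2+1}\;\|w\| .
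$$

The difference $\mathcal A-\mathcal H$ is block diagonal with blocks $\pm(X_j-\gamma I)$, so $\|\mathcal A-\mathcal H\|\le\gamma$ by (3). The triangle inequality yields (4). $\square$

**Remark 1 (Sharpness).** Under the hypotheses of Theorem 1, neither constant can be improved. Take $K=\operatorname{diag}(\frac12,1)$, $S=\operatorname{diag}(\frac12,0)$, $X_1=X_2=2\gamma I$ and $X_3=X_4=0$. Then $D=I$ and $\mathcal A=\mathcal H+\gamma I$. The matrix $\mathcal H$ splits into two $4\times4$ matrices of trace zero, with squares $(\gamma^2+\frac12)I$ and $(\gamma^2+1)I$. So $\mathcal A$ has the eigenvalues $\gamma\pm\sqrt{\gamma^2+1/2}$ and $\gamma\pm\sqrt{\gamma^2+1}$.

### 3.2. Application to the MH-FEM matrices

Let $C_F$ be the constant in Friedrichs' inequality $\|v\|_{L_2(\Omega)}^2\le C_F\|\nabla v\|_{L_2(\Omega)}^2$ on $H_0^1(\Omega)$, and set

$$
\gamma=\tfrac12\max\{1,\ C_F,\ C_F/\lambda\}. \tag{5}
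$$

Friedrichs' inequality gives $M\le C_FL$. The assumptions $\nu\ge1$ and $\sigma\ge0$ give $L\le K\le D$. Therefore

$$
M\le2\gamma D,\qquad L\le2\gamma D,\qquad\lambda^{-1}M\le2\gamma D. \tag{6}
$$

In particular, $\mathcal A_0$ satisfies (3).

## 4. Extensions

It remains to write down the diagonal blocks in the three cases of [4] and compare them with (6).

### 4.1. Different control and observation domains

The matrix $\mathcal A_1$ has $X_1=X_2=M_1$ and $X_3=X_4=\lambda^{-1}M_2$, where $M_i$ is the matrix of the form $(y,v)_{L_2(\Omega_i)}$. Since $\Omega_i\subset\Omega$, we have $0\le M_i\le M$, and (3) follows from (6).

**Remark 2 (Nodal restriction).** In [4] the matrices $M_i$ are also written as $P_i(P_i^TMP_i)P_i^T$ with prolongation matrices $P_i$. If $P_i$ is taken to be a selection of nodes, this matrix can differ from the one above. For linear simplicial elements with the nodal basis, it satisfies (3) with $(d+2)\gamma$ in place of $\gamma$.

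Indeed, each element mass matrix is a positive multiple of $I+ee^T$, where $e=(1,\dots,1)^T\in\mathbb R^{d+1}$. Summing over the elements gives a positive diagonal matrix $W$ with $W\le M\le(d+2)W$. For the diagonal projection $Q=P_iP_i^T$ we obtain

$$
0\le QMQ\le(d+2)QWQ\le(d+2)W\le(d+2)M .
$$

### 4.2. Observation of the gradient

The matrix $\mathcal A_2$ has $X_1=X_2=L$ and $X_3=X_4=\lambda^{-1}M$. Here (3) is contained in (6).

### 4.3. Control constraints

Let $\mathcal E^c$ and $\mathcal E^s$ be the active index sets for the cosine and sine coefficients of the control at a Newton step. Eliminating the control and the multipliers of the constraints gives the matrix $\mathcal A_3$ of [4, (25)]. Its diagonal blocks are $X_1=X_2=M$, $X_3=\lambda^{-1}M_{\mathcal E^c}$ and $X_4=\lambda^{-1}M_{\mathcal E^s}$, where

$$
M_{\mathcal E}=M-P(P^TM^{-1}P)^{-1}P^T
$$

and the columns of $P$ are the unit vectors with indices in $\mathcal E$. For empty $\mathcal E$ the second term is absent. With $Z=M^{-1/2}P$,

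$$
M_{\mathcal E}=M^{1/2}\big(I-Z(Z^TZ)^{-1}Z^T\big)M^{1/2}.
$$

The middle factor is an orthogonal projection. Hence $0\le M_{\mathcal E}\le M$, and (3) follows from (6) for all active sets.

### 4.4. Condition number and convergence rate

Dividing the upper constant in (4) by the lower one gives the following bound.

**Proposition 1.** *Let $\nu\ge1$, $\sigma\ge0$, $\lambda>0$, and let $\gamma$ be given by (5). For $i=0,1,2,3$, the matrix $\mathcal A_i$ is invertible and*

$$
\kappa_{\mathcal C}(\mathcal C^{-1}\mathcal A_i)\le
c:=2\Big(\sqrt{\gamma^2+1}+\gamma\Big)\Big(\sqrt{\gamma^2+\tfrac12}+\gamma\Big).
$$

*The constant $c$ depends only on $\lambda$ and $C_F$. It is thus independent of $h$, $k$, $\omega$, $\nu$, $\sigma$, $\Omega_1$, $\Omega_2$, $\mathcal E^c$ and $\mathcal E^s$. For the variant of Remark 2, the same holds with $(d+2)\gamma$ in place of $\gamma$.*

**Theorem 2 (Kollmann and Kolmbauer).** *Under the assumptions of Proposition 1, MinRes with the preconditioner $\mathcal C$ converges for $\mathcal A_iw=f$, $i=0,1,2,3$, from any initial guess. For $m\ge1$, the preconditioned residuals $r^m=\mathcal C^{-1}(f-\mathcal A_iw^m)$ satisfy*

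$$
\|r^{2m}\|_{\mathcal C}\le\frac{2q^m}{1+q^{2m}}\,\|r^0\|_{\mathcal C},
\qquad
q=\frac{\kappa_{\mathcal C}(\mathcal C^{-1}\mathcal A_i)-1}{\kappa_{\mathcal C}(\mathcal C^{-1}\mathcal A_i)+1}\le\frac{c-1}{c+1}<1 .
$$

In [4, (26)] the last quotient is printed upside down. We prove the intended, stronger inequality.

*Proof.* The bound on $q$ follows from Proposition 1. The rest is the standard MinRes estimate [2], whose proof we recall.

The matrix $G=\mathcal C^{-1}\mathcal A_i$ is self-adjoint in the $\mathcal C$-inner product. Let $a>0$ and $b$ be the smallest and largest moduli of its eigenvalues, so that $q=(b-a)/(b+a)$. By the definition of MinRes [7], $\|r^{2m}\|_{\mathcal C}\le\|\varphi(G)r^0\|_{\mathcal C}$ for every polynomial $\varphi$ of degree at most $2m$ with $\varphi(0)=1$.

If $a=b$, take $\varphi(t)=1-t^2/a^2$, for which $\varphi(G)=0$. Otherwise, with the Chebyshev polynomial $T_m$, take

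$$
\varphi(t)=T_m\Big(\frac{b^2+a^2-2t^2}{b^2-a^2}\Big)\Big/\,T_m\Big(\frac{b^2+a^2}{b^2-a^2}\Big).
$$

The numerator has modulus at most $1$ on the spectrum of $G$. The denominator equals $T_m\big(\frac12(q+q^{-1})\big)=\frac12(q^m+q^{-m})$. This proves the estimate, and convergence follows because the residual norms are nonincreasing. $\square$

**Remark 3 (Combinations).** Proposition 1 and Theorem 2 also hold for any combination of the three extensions. Observing $y$ or $\nabla y$ on $\Omega_1$ gives a semidefinite block bounded by $M$ or $L$.

At a Newton step, each Fourier coefficient of the control ranges over a set $u_0+U$. Here $U\subset L_2(\Omega)$ consists of the discrete controls on $\Omega_2$, extended by zero, whose active coefficients vanish. Let $\Pi$ be the $L_2$-orthogonal projection onto $U$. The optimality condition $\lambda u-p\perp U$ gives $u=\lambda^{-1}\Pi p+(I-\Pi)u_0$. The control block is therefore the matrix of the form $\lambda^{-1}(\Pi p,\Pi v)_{L_2(\Omega)}$, which lies between $0$ and $\lambda^{-1}M$. So (3) follows from (6) again.

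**Remark 4 (The continuous problem).** Equip $H_0^1(\Omega)$ with the inner product $(\nu\nabla y,\nabla v)_{L_2}+k\omega(\sigma y,v)_{L_2}$, and let $K$, $S$, $X_j$ be the self-adjoint operators representing the corresponding forms. Then $K+S=I$, and the proof of Theorem 1 applies from its second sentence on, since it makes no use of finite dimension. The inequalities (3) hold as above. For control constraints, the relevant form is $\lambda^{-1}(p,v)_{L_2}$ over the inactive set. Thus (4) also gives the inf-sup and boundedness estimates of [4, Lemmas 1, 2, 3 and 5], with explicit constants.

## 5. Conclusion and outlook

The robustness of the solver of [4] rests on two facts. The matrices $K$ and $S$ commute once their sum is normalized to the identity, and the observation and control blocks lie between $0$ and $2\gamma D$. Subdomains, observation norms and active sets enter only through the second fact.

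As in [4], the result is not uniform in the cost coefficient: our bound grows like $\lambda^{-2}$ as $\lambda\to0$. In the constrained case it concerns the linear system at each Newton step, not the outer iteration. Since Theorem 1 is purely algebraic, it applies to any other system of the form (1), for example from eddy current control, for which its hypotheses can be verified.
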